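# Order-Independent Stochastic Particle Flow Filters for Linear Gaussian Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes' rule gives the same posterior whichever of two measurements is processed first. Does a particle flow filter give the same particles? Which flows do, and at what price? We study these questions for Gaussian priors and linear Gaussian measurements in dimension $n\ge2$. Consider updates that produce the correct posterior and move each particle within the range of the Kalman gain. We prove that, on the class of measurements of rank less than $n$, exactly one such update has a transition law that does not depend on the order. It is the perturbed-observation update, produced by the member $K=0$ of the Dai–Daum family. Uniqueness holds among all Markov kernels, with no linearity, continuity or symmetry assumed. We then compute the angle by which the Exact Flow rotates its particles when two scalar measurements are swapped. For scalar measurements, we also classify the order-independent updates in the family whose parameter depends only on the information matrices, in a coordinate-free way. All of them need noise. Finally, we consider $N$ labelled particles that move along the gain and whose sample moments follow the Kalman update exactly. No such rule is order-independent at every stage on $N$ pairwise non-parallel scalar measurements, and for deterministic rules we bound the least attainable order dependence from both sides.

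## 1. Introduction

Particle flow filters [1] implement Bayes' rule by moving particles along a homotopy from the prior to the posterior. Many flows have been proposed, including the deterministic Exact Flow [2] and the stochastic Gromov flow [3]. Dai and Daum [4] placed them in one family, parameterized by a matrix $K$, and proved that every member gives the correct posterior in the linear Gaussian case. Correctness therefore does not determine $K$, which has instead been chosen for stability or low stiffness [4, 5]. The same freedom is known for feedback particle filters [6] and ensemble Kalman methods [7].

The closest uniqueness theorem that we know is due to Jorgensen and Marzouk [8]. They show that, for distributions on which it is exact, the perturbed-observation update [9] is the only exact affine conditioning map, apart from certain symmetric cases. Every Gaussian distribution is among those exceptions.

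We use a different property of Bayes' rule, namely that likelihoods commute. Suppose two fusion nodes start with the same particles and receive the same reports in different orders. They agree on the posterior density. For them to agree on the particles, even with shared random numbers, the transition laws of the two orders must coincide.

Serial square-root filters are known to be sensitive to the order of observations [10, 11], although those studies concentrate on the effect of covariance localization. Path dependence of labelled particles has been studied for Gaussian optimal transport [12]. Lee and Toner [13] recently characterized the order-invariant natural-gradient learners, whose state is a point estimate. We know of no earlier characterization of the order-independent updates of a posterior sample.

This paper has two aims. The first is to show that order independence singles out the Gromov flow in the Gaussian case, where [8] gives no uniqueness. The competitors are all correct Markov updates that move particles within the range of the Kalman gain, including nonlinear flows and rules with jumps. The second is to measure what order independence costs, in injected noise and in the number of particles.

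Section 2 formulates the problem, and Section 3 states the uniqueness theorem. Section 4 treats specific flows. Section 5 replaces the restriction on the direction of motion by independence of coordinates. Section 6 deals with finite ensembles. Proofs are collected in the Appendix.

*Notations.* The range of a matrix $A$ is $\operatorname{ran}A$. For symmetric matrices, $A\ge B$ means that $A-B$ is positive semi-definite. We write $\|u\|_A^2=u^TAu$, and $|u|$ for the Euclidean norm. The standard basis vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Throughout, $n\ge2$.

## 2. Particle Flows and the Order of Measurements

Let the current density be $p=\mathcal N(\bar x,P)$, with $P>0$ and $M=P^{-1}$. A *measurement* consists of $H\neq0$, $R>0$ and an observed value of $z=Hx+v$, where $v\sim\mathcal N(0,R)$. We denote it by its likelihood $h$ and put $J=H^TR^{-1}H$. Different measurements have independent noises. The posterior is denoted by $ph$, and its precision is $M^+=M+J$. For a scalar measurement we write

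$$a=H^T/\sqrt R,\qquad J=aa^T,\qquad s=a^TPa,$$

and call $a$ its *direction*. After measurements $h_i$, $i\in S$, the precision and covariance are $M_S$ and $P_S$.

The homotopy $p(x,\lambda)\propto p(x)h^\lambda(x)$ has precision $M(\lambda)=M+\lambda J$. The family of [4] consists of the flows $dx=f\,d\lambda+q\,dw_\lambda$, $\lambda\in[0,1]$, with

$$f=M(\lambda)^{-1}\big[\nabla_x\log h+KM(\lambda)^{-1}\nabla_x\log p(x,\lambda)\big],\tag{1}$$

$$Q=qq^T=M(\lambda)^{-1}(J+K+K^T)M(\lambda)^{-1}.\tag{2}$$

Here $K=K(\lambda)$ is continuous and $J+K+K^T\ge0$. The Exact Flow is $K=-J/2$. The Gromov flow, called the stochastic flow with fixed $Q$ in [4], is $K=0$.

We describe a particle by its *score* $y=-\nabla_x\log p=M(x-\bar x)$, always taken with respect to the current density. Thus $x\sim p$ exactly when $y\sim\mathcal N(0,M)$. A superscript $+$ marks values after an update.

**Lemma 2.1.** *The flow (1)–(2) maps $y$ to $y^+=\Psi y+\eta$, where $\eta\sim\mathcal N(0,M^+-\Psi M\Psi^T)$ is independent of $y$. Here $\Psi$ is the value at $\lambda=1$ of the solution of*

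$$d\Psi/d\lambda=-KM(\lambda)^{-1}\Psi,\qquad \Psi(0)=I.\tag{3}$$

For $K=0$ we obtain

$$y^+=y+H^TR^{-1}\epsilon,\qquad \epsilon\sim\mathcal N(0,R)\text{ independent of }y.\tag{4}$$

Equivalently, $x^+=x+PH^T(HPH^T+R)^{-1}(z+\epsilon-Hx)$. This is the perturbed-observation update [9] with the exact gain. We call it the *Gromov update*.

We now allow arbitrary updates. Fix a Gaussian prior $g$ and a class $\mathcal H$ of measurements. A density is *reachable* if it results from $g$ after finitely many measurements in $\mathcal H$, possibly none.

**Definition 2.1.** *An update rule assigns a Markov kernel $T(p,h)$ on $\mathbb R^n$ to every reachable $p$ and every $h\in\mathcal H$. We consider three properties, each required for all such densities and measurements.*

- *(A1) Correctness. If $x\sim p$, then $x^+\sim ph$.*
- *(A2) Gain-directed motion. If $x\sim p$, then $x^+-x\in\operatorname{ran}(PH^T)$ almost surely.*
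- *(A3) Order independence. For almost every starting point, $T(p,h_1)$ followed by $T(ph_1,h_2)$ gives the same law as $T(p,h_2)$ followed by $T(ph_2,h_1)$.*

Property (A2) says that a component $u^Tx$ is left alone whenever it is independent of the measured quantity $Hx$. The Exact Flow and the Gromov flow both have this property. Since

$$y^+-y=M(x^+-x)+H^TR^{-1}(Hx^+-z),\tag{5}$$

(A2) is equivalent to $y^+-y\in\operatorname{ran}H^T$.

The Gromov update satisfies all three properties. Indeed, by (4), after the measurements in $S$ the particle is

$$x_S=P_S\Big(Mx+\sum_{i\in S}H_i^TR_i^{-1}(z_i+\epsilon_i)\Big).\tag{6}$$

This is the familiar way of sampling a Gaussian by perturbing its factors [14]. If each perturbation $\epsilon_i$ is kept with its measurement, every order gives the very same particle. Our concern is the converse.

## 3. Uniqueness of the Order-Independent Update

**Theorem 3.1.** *Assume that*

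- *(B) $\mathcal H$ contains an uncountable set of scalar measurements, any $n$ of which have linearly independent directions.*

*Let an update rule satisfy (A1)–(A3). Then, for every reachable $p$ and every $h\in\mathcal H$ with $\operatorname{rank}H<n$, the kernel $T(p,h)$ is the Gromov update at almost every starting point.*

Assumption (B) holds if $\mathcal H$ contains all scalar measurements. It also holds for the directions $\varepsilon(1,t,\dots,t^{n-1})^T$, $0<t<\varepsilon$, however small $\varepsilon>0$ is. Only one prior is needed, and the dependence of $T(p,h)$ on $p$ and $h$ need not even be measurable.

**Corollary 3.1.** *Under (B), no deterministic rule satisfies (A1)–(A3). If the transition laws of a flow with arbitrary drift and diffusion satisfy them, then $\operatorname{Cov}(x^+\mid x)=P^+JP^+$ whenever $\operatorname{rank}H<n$.*

The proof has three parts. Properties (A2) and (A3) give each measurement a score increment, and the joint law of these increments does not depend on the order. Correctness then makes certain exponentials of the increments orthogonal. Finally, Bessel's inequality shows that only countably many of them can be correlated with the starting point, and the Markov property removes these exceptions.

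Table 1 shows that none of (A1)–(A3) can be omitted. The rule in its second row is order-independent because its matrices telescope.

**Table 1.** Rules with two or three of the properties.

| Rule | (A1) | (A2) | (A3) |
|---|---|---|---|
| $y^+=y$ | no | yes | yes |
| $x^+=\bar x^++(P^+)^{1/2}P^{-1/2}(x-\bar x)$ | yes | no | yes |
| Exact Flow (Theorem 4.2) | yes | yes | no |
| Gromov flow | yes | yes | yes |

The restrictions on dimension and rank are also necessary. For $n=1$, the second rule has all three properties. If $\operatorname{rank}H=n$, then (A2) is vacuous. One may draw a fresh posterior sample for such measurements and use (4) for the others, and (A1)–(A3) still hold.

## 4. Special Cases

Within the family (1)–(2), a single pair of measurements is enough. Let $h_1,h_2$ be scalar measurements with linearly independent directions. The correlation between $H_1x$ and $H_2x$ under $p$ is

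$$\rho=a_1^TPa_2/\sqrt{s_1s_2}\in(-1,1).$$

**Theorem 4.1.** *Let $\rho\ne0$. Suppose that each of the four updates in (A3) is produced by a flow (1)–(2), with its own $K$, and satisfies (A2). Then (A3) holds for this pair if and only if all four are Gromov updates.*

For example, the flows $K=-\kappa J$ with $\kappa\le1/2$ are gain-directed, and their diffusion matrix is $1-2\kappa$ times that of the Gromov flow. For a scalar measurement, $a^TM(\lambda)^{-1}=a^TP/(1+\lambda s)$, so (3) gives

$$\Psi=I+\frac{(1+s)^\kappa-1}{s}\,aa^TP.\tag{7}$$

Only $\kappa=0$ is order-independent. Among these flows, more noise than the Gromov flow fails just as less noise does.

**Theorem 4.2.** *Let $x_{12}$ and $x_{21}$ be the outputs of the Exact Flow in the two orders, started from the same $x\sim p$. In coordinates that standardize the final posterior, they differ by a rotation in a plane through the angle*

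$$\theta=\arcsin\rho-\arcsin(\rho t_1)-\arcsin(\rho t_2)+\arcsin(\rho t_1t_2),\tag{8}$$

*where $t_i=[1+(1-\rho^2)s_i]^{-1/2}$. Consequently*

$$E\|x_{12}-x_{21}\|^2_{M_{12}}=4(1-\cos\theta).\tag{9}$$

*If $\rho\neq0$, then $0<|\theta|<\arcsin|\rho|$, and $\theta\to\arcsin\rho$ as $s_1,s_2\to\infty$.*

For accurate measurements of strongly correlated quantities, (9) can be arbitrarily close to $4$. This is the mean squared distance between two independent standard normal samples in the plane.

## 5. Coordinate-Free Flows and the Amount of Noise

The second rule in Table 1 avoids noise, but it depends on the coordinates in which square roots are taken. We now drop (A2) and instead assume:

- (C) For every Gaussian prior and scalar measurement, the flow (1)–(2) uses a matrix $K=K(\lambda;M,J)$ such that $K(\lambda;B^TMB,B^TJB)=B^TK(\lambda;M,J)B$ for all invertible $B$.

Thus $K$ does not depend on the prior mean or on $z$, and the flow does not depend on the choice of linear coordinates. By Lemma 2.1, its transition law is determined by $\Psi$.

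**Theorem 5.1.** *Under (C), property (A3) holds for all Gaussian priors and all scalar measurements if and only if there are constants $\delta\ge0$ and $\mu$ such that one of the following holds for all $M$ and $J$:*

$$\Psi=e^{-\delta}(1+s)^{-\mu}I,\qquad \mu\ge0,\tag{10}$$

$$\Psi=e^{-\delta}(1+s)^{-\mu}M^+M^{-1},\qquad \mu\ge1/2.\tag{11}$$

*With $k(\lambda)=\delta+\mu s/(1+\lambda s)$, these are realized by $K=kM(\lambda)$ and $K=kM(\lambda)-J$, respectively.*

The two branches are analogous to the two flat connections of information geometry, exponential and mixture [15]. A coordinate-free measure of the noise injected during one update is

$$\nu=\int_0^1\operatorname{tr}[M(\lambda)Q(\lambda)]\,d\lambda .$$

**Corollary 5.1.** *Every order-independent flow in Theorem 5.1 satisfies $\nu\ge\log(1+s)$. The Gromov flow attains equality. If $n\ge3$, equality for a single measurement forces every update to be the Gromov update.*

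The bound $\log(1+s)$ is twice the mutual information between the state and the measurement.

## 6. Finite Ensembles

In practice, $\bar x$ and $P$ are often computed from the particles. An *ensemble* is a labelled list $x_1,\dots,x_N$ with sample mean $\bar x$ and nonsingular sample covariance $P$, computed with divisor $N-1$. An *ensemble rule* is a Markov kernel on ensembles for each scalar measurement. The particles may interact in any way. We assume that, almost surely,

- (D1) the new sample mean and covariance are the Kalman updates of the old ones;
- (D2) every particle moves parallel to $Pa$.

The serial square-root filter [16] satisfies both. It is the Exact Flow run with sample moments.

Fix an initial ensemble and scalar measurements $h_1,\dots,h_m$, $m\ge2$, with pairwise non-parallel directions.

**Definition 6.1.** *An ensemble rule is order-independent at every stage if the following holds after any subset of the measurements has been processed, in any order. For almost every current ensemble, any two of the remaining measurements give the same law in both orders.*

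**Theorem 6.1.** *If an ensemble rule satisfies (D1)–(D2) and is order-independent at every stage, then $m\le N-1$. Conversely, for any $N-1$ pairwise non-parallel directions that span $\mathbb R^n$, there are an initial ensemble and a deterministic rule with these properties.*

For deterministic rules we can quantify the failure. Let $x_k^{ij}$ be particle $k$ after $h_i$ and then $h_j$ are applied to the initial ensemble. Put

$$\Delta_{ij}^2=\frac1{N-1}\sum_{k=1}^N\|x_k^{ij}-x_k^{ji}\|^2_{M_{ij}},\qquad \Delta^2=\frac1{m(m-1)}\sum_{i\ne j}\Delta_{ij}^2 .$$

**Theorem 6.2.** *Suppose that $[a_i\ a_j]^TP\,[a_i\ a_j]\ge\sigma I$ for all $i\neq j$, with $\sigma>0$. Then every deterministic ensemble rule satisfying (D1)–(D2) has*

$$\Delta^2\ge\frac{2\gamma^2}{N-1}\cdot\frac{m-N+1}{m-1},\qquad \gamma=\frac{\sigma}{1+\sigma}\cdot\frac{\sqrt{1+\sigma}-1}{\sqrt{1+\sigma}+1}.\tag{12}$$

*If $r=N-1-n\ge2$, then some such rule, chosen for the given ensemble and measurements, has*

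$$\Delta^2\le\frac2r\Big(1+\frac3r\Big).\tag{13}$$

As $\sigma$, $N/n$ and $m/N$ all tend to infinity, the infimum of $\Delta^2$ is therefore $(2+o(1))/N$. For the serial square-root filter, by contrast, $\Delta_{ij}^2$ equals the right-hand side of (9) for every $N$, since only second moments enter. The rule in (13) uses perturbations orthogonal to the ensemble, an idea taken from second-order exact sampling [17, 18].

## 7. Conclusions

For linear Gaussian problems, all members of the Dai–Daum family give the same posterior, but they behave differently when measurements are reordered. On measurements of rank less than $n$, the Gromov update is the only correct, gain-directed Markov update that is order-independent. Among the coordinate-free, order-independent flows of Section 5, it uses the least noise. A gain-directed ensemble of $N$ particles with exact sample moments can be order-independent at every stage on at most $N-1$ pairwise non-parallel scalar measurements.

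These results concern the reproducibility of particles and do not rank filters by accuracy. We have not determined whether a countable dense set of measurements can replace assumption (B), whether Corollary 5.1 extends to nonlinear flows, or what replaces Theorem 3.1 for non-Gaussian densities.

## Appendix

We begin with three lemmas.

**Lemma A.1.** *Assume (A1)–(A3). Let $h_1,\dots,h_m\in\mathcal H$ be such that any two of the subspaces $V_i=\operatorname{ran}H_i^T$ meet only in $0$. Start a particle from a reachable density $p$, with score $y$, and process the measurements in some order. Let $\zeta_i$ be the change of the score during the update by $h_i$. Then the law of $(y,\zeta_1,\dots,\zeta_m)$ is the same for all orders. Moreover, for every subset $S$,*

$$y+\sum_{i\in S}\zeta_i\sim\mathcal N\Big(0,\ M+\sum_{i\in S}J_i\Big).\tag{14}$$

*Proof.* It suffices to swap two consecutive measurements $h_i,h_j$. Let $y'$ and $y''$ be the scores before and after this pair. The path up to $y'$ has the same law in both orders. By (A1), $y'$ has a density, so by (A3) the conditional law of $y''$ given that path is also the same. The later steps use the same kernels, started from $y''$.

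By (5), $\zeta_i\in V_i$ and $\zeta_j\in V_j$. In either order, they are therefore the two components of $y''-y'$ in the direct sum $V_i\oplus V_j$. This proves the first claim. For (14), process $S$ first and use (A1). ∎

**Lemma A.2.** *If $a\ne0$ and $ba^T+ab^T+\omega aa^T=aa^T$, then $b=\frac12(1-\omega)a$.*

*Proof.* The vector $u=b-\frac12(1-\omega)a$ satisfies $ua^T+au^T=0$. Taking the trace gives $u^Ta=0$. Multiplying by $a$ on the right then gives $u=0$. ∎

**Lemma A.3.** *Let $a_1,a_2$ be linearly independent, with $a_1^TPa_2\neq0$. If*

$$(I+c_2'a_2a_2^TP_1)(I+c_1a_1a_1^TP)=(I+c_1'a_1a_1^TP_2)(I+c_2a_2a_2^TP),$$

*then $c_1,c_1',c_2,c_2'$ are either all $0$ or all $1$.*

*Proof.* Each side has the form $I+a_1u_1^T+a_2u_2^T$, and $u_1,u_2$ are unique. Equating the two expressions for $u_1^T$ and multiplying by $M$ gives

$$c_1a_1^T=c_1'a_1^TP_2(M+c_2a_2a_2^T)=c_1'a_1^T-c_1'(1-c_2)(a_1^TP_2a_2)\,a_2^T.$$

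Here $a_1^TP_2a_2=a_1^TPa_2/(1+s_2)\ne0$. Hence $c_1=c_1'$ and $c_1(1-c_2)=0$. By symmetry, $c_2=c_2'$ and $c_2(1-c_1)=0$. The claim follows. ∎

### Proof of Lemma 2.1

The score $y=-\nabla_x\log p(x,\lambda)$ is affine in $x$. By Itô's formula and (1),

$$dy=-\nabla_x\log h\,d\lambda+M(\lambda)\,dx=-KM(\lambda)^{-1}y\,d\lambda+M(\lambda)q\,dw_\lambda .$$

Hence $y^+=\Psi y+\eta$, with $\eta$ centered Gaussian and independent of $y$. By (2), the covariance $\Sigma$ of the score satisfies

$$d\Sigma/d\lambda=-KM(\lambda)^{-1}\Sigma-\Sigma M(\lambda)^{-1}K^T+J+K+K^T.$$

The solution with $\Sigma(0)=M$ is $M(\lambda)$. Thus $\Psi M\Psi^T+\operatorname{Cov}\eta=M^+$. ∎

### Proof of Theorem 3.1 and Corollary 3.1

Fix $p$ and $h$, with $V=\operatorname{ran}H^T\ne\mathbb R^n$. At most $n-1$ of the directions in (B) lie in $V$. Discard them, and index the remaining measurements by an uncountable set $\mathcal I$.

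For a finite $F\subset\mathcal I$, Lemma A.1 applies to $h$ together with $h_i$, $i\in F$. Write their increments as $\zeta$ and $\xi_ia_i$, with $\xi_i$ scalar, and let $\mathbb P_F$ be the law of $(y,\zeta,(\xi_i)_{i\in F})$. These laws are consistent as $F$ grows, because additional measurements can be processed last. Processing $h$ first shows that $(y,y+\zeta)$ is the pair of scores before and after $T(p,h)$.

*Step 1: orthogonality.* For $u\in\mathbb R^n$, define

$$Z=\exp\big(u^Ty-\tfrac12u^TMu\big),\qquad Z_i=\exp\big(\xi_iu^Ta_i-\tfrac12(u^Ta_i)^2\big).$$

By (14), $E[Z]=E[ZZ_i]=E[ZZ_iZ_j]=1$ for $i\ne j$. Therefore

$$E[Z(Z_i-1)(Z_j-1)]=0,\qquad i\ne j.\tag{15}$$

The vector $\xi_ia_i$ is the difference of two vectors that each have a Gaussian law. By Hölder's inequality, $v_i=E[Z(Z_i-1)^2]$ is finite.

*Step 2: all but countably many $\xi_i$ are independent noise.* Let $\phi=\phi(y,\zeta)$ be measurable with $|\phi|\le1$. By (15) and Bessel's inequality in $L^2(Z\,d\mathbb P_F)$,

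$$\sum_{i\in F,\ v_i>0}\frac{\big(E[Z(Z_i-1)\phi]\big)^2}{v_i}\le E[Z\phi^2]\le1 .$$

The individual terms do not depend on $F$, and the numerator vanishes when $v_i=0$. Hence $E[Z(Z_i-1)\phi]=0$ for all but countably many $i\in\mathcal I$.

Let $u$ range over $\mathbb Q^n$, and let $\phi$ range over indicators of boxes with rational corners. After removing countably many indices, we are left with an infinite set $\mathcal I_0$ on which all these expectations vanish. The boxes determine finite signed measures, and $Z$ is a positive function of $y$. So, for $i\in\mathcal I_0$, almost surely

$$E[e^{t\xi_i}\mid y,\zeta]=e^{t^2/2}\qquad\text{for all }t\in\{u^Ta_i:u\in\mathbb Q^n\}.$$

This set of $t$ is dense in $\mathbb R$. A moment generating function that is finite on a dense set is finite and continuous everywhere. Thus, for each $i\in\mathcal I_0$, the variable $\xi_i$ is standard normal and independent of $(y,\zeta)$.

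*Step 3: $\zeta$ is independent of $y$.* Let $\psi$ be bounded and measurable, and put $k(y)=E[\psi(\zeta)\mid y]$. Fix $i\in\mathcal I_0$. By Step 2,

$$E[\psi(\zeta)\mid y,\xi_i]=k(y).$$

Now compute the same conditional expectation in the order $h_i,h$. The second update sees only the current score $y+\xi_ia_i$. The result is therefore $k_i(y+\xi_ia_i)$ for some bounded measurable $k_i$. Since $(y,\xi_i)$ has a positive density,

$$k(y)=k_i(y+ta_i)\qquad\text{for almost every }(y,t)\in\mathbb R^{n+1}.$$

For any fixed $\tau$, substitute $(y+\tau a_i,\,t-\tau)$ for $(y,t)$. The right-hand side does not change, so $k(y+\tau a_i)=k(y)$ for almost every $y$.

By (B), any $n$ indices in $\mathcal I_0$ give a basis of $\mathbb R^n$. Hence every translate of $k$ equals $k$ almost everywhere. All mollifications of $k$ are then constant, and so $k$ is constant almost everywhere. As $\psi$ was arbitrary, $\zeta$ is independent of $y$.

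*Step 4: the law of $\zeta$.* We have $y\sim\mathcal N(0,M)$ and $y+\zeta\sim\mathcal N(0,M+J)$. Dividing characteristic functions gives $\zeta\sim\mathcal N(0,J)$, which is (4).

Finally, $x^+=\bar x^++P^+(y+\zeta)$, so $\operatorname{Cov}(x^+\mid x)=P^+JP^+\ne0$. This proves the corollary. ∎

### Proof of Theorem 4.1

Consider any of the four updates, with current precision $M$. By (A2), $y^+=y+\xi a$ for a scalar $\xi$. The covariance of $y^+$ is $M+aa^T$, so Lemma A.2 gives

$$E[\xi y]=ca,\qquad c=\tfrac12(1-E\xi^2)\le\tfrac12 .$$

Hence $\Psi M=E[y^+y^T]=M+caa^T$, that is, $\Psi=I+caa^TP$.

If (A3) holds for the pair, the conditional means of the final score agree. This is the identity in Lemma A.3. Since $c\le1/2$, all four coefficients vanish, and Lemma 2.1 gives (4). The converse follows from (6). ∎

### Proof of Theorem 4.2

Equip the scores at stage $S$ with the inner product $u^TP_Sv$. A step of the Exact Flow has no noise, so $\Psi M\Psi^T=M^+$, and the step is an isometry between consecutive inner products. By (7), it multiplies its own direction $a$ by $\sqrt{1+s}$ and fixes all vectors orthogonal to $a$.

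Let $W=\operatorname{span}(a_1,a_2)$ and $U=\{y:a_1^TPy=a_2^TPy=0\}$. For $y\in U$ we have $M_SPy=y$, so $P_Sy=Py$. Thus $U$ is the orthogonal complement of $W$ at all four stages, and every step fixes it pointwise. Every step maps $W$ to itself and preserves orientation.

Orient $W$ by $(a_1,a_2)$, and let $\omega_S\in(0,\pi)$ be the angle from $a_1$ to $a_2$ at stage $S$. The step for $h_i$ preserves the angle measured from $a_i$. A vector of $W$ that starts at angle $\varphi$ from $a_1$ therefore ends at the following angles from $a_1$:

$$\varphi-\omega_1+\omega_{12}\ \text{ in the order }h_1,h_2,\qquad \varphi-\omega_\emptyset+\omega_2\ \text{ in the order }h_2,h_1 .$$

The second minus the first is $\omega_1+\omega_2-\omega_\emptyset-\omega_{12}$.

Put $A=[a_1\ a_2]$ and $G=A^TPA$. By Woodbury's identity,

$$A^TP_SA=\Big(G^{-1}+\sum_{i\in S}e_ie_i^T\Big)^{-1}.\tag{16}$$

Since $(G^{-1})_{ii}=1/[(1-\rho^2)s_i]$, this gives $\cos\omega_S=\rho\prod_{i\in S}t_i$, and (8) follows. The final score is standard normal for its inner product, which gives (9).

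Lastly, write $\arcsin t=\sum_{k\text{ odd}}b_kt^k$, where all $b_k>0$. Then

$$\theta=\sum_{k\text{ odd}}b_k\rho^k(1-t_1^k)(1-t_2^k).$$

The remaining claims follow because $0<t_i<1$, and $t_i\to0$ as $s_i\to\infty$. ∎

### Proof of Theorem 5.1

Choose coordinates in which $M=I$ and $a=\sqrt s\,e_1$. By (C), $K$ commutes with $\operatorname{diag}(\pm1,O)$ for every orthogonal matrix $O$ of size $n-1$. So $K=\operatorname{diag}(k_1,k_2I)$, and by (3), $\Psi=\operatorname{diag}(\alpha,\beta I)$, where $\alpha,\beta$ are positive functions of $s$. The noise covariance in Lemma 2.1 is positive semi-definite, so

$$\beta\le1,\qquad \alpha^2\le1+s.\tag{17}$$

In the original coordinates,

$$\Psi=\beta(s)\,[I+c(s)\,aa^TP],\qquad \alpha=\beta\,(1+cs).$$

The composite of two updates is linear with additive Gaussian noise, and its noise covariance is fixed by correctness. Hence (A3) is equivalent to equality of the two products of the matrices $\Psi$.

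First take $s_1=s_2=s$ and $0<\rho<1$. In either order, the second step has signal-to-noise ratio $s'=s-\rho^2s^2/(1+s)$, so the factors $\beta$ cancel. Lemma A.3 gives $c(s')=c(s)\in\{0,1\}$. As $\rho$ varies, $s'$ fills the interval $(s/(1+s),s)$. These intervals cover $(0,\infty)$, so $c$ is locally constant. Thus $c\equiv0$ or $c\equiv1$.

Accordingly, $I+caa^TP$ is $I$ or $M^+M^{-1}$, and the products of these matrices do not depend on the order. It remains to treat the scalar factors. Put

$$b(u)=\log\beta(e^u-1),\qquad u_i=\log(1+s_i),\qquad \ell=\log\det(M_{12}P).$$

After $h_i$, the other measurement has $\log(1+s)=\ell-u_i$. So (A3) now reads

$$b(u_1)+b(\ell-u_1)=b(u_2)+b(\ell-u_2).\tag{18}$$

Since $e^\ell=(1+s_1)(1+s_2)-\rho^2s_1s_2$, equation (18) must hold whenever

$$e^{u_1}+e^{u_2}-1<e^\ell<e^{u_1+u_2}.$$

For $0<u_1<\ell$, some $u_2>0$ satisfies these inequalities, because $e^{\ell-u_1}<e^\ell-e^{u_1}+1$. The same $u_2$ works for all nearby $u_1$. Hence $b(u)+b(\ell-u)$ is locally constant, and so constant, on $(0,\ell)$.

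It follows that $b(u)+b(u')=2b((u+u')/2)$ for all $u,u'>0$. Also $b\le0$ by (17). The Bernstein–Doetsch theorem [19] states that a midpoint-convex function that is bounded above on an open interval is continuous there. Thus $b$ is affine, say $b(u)=-\delta-\mu u$. Now (17) forces $\delta\ge0$ and $\mu\ge0$, and it forces $\mu\ge1/2$ when $c\equiv1$. Conversely, every affine $b$ satisfies (18).

The two stated choices of $K$ satisfy (C), and they give (10) and (11) on solving (3). The first is admissible because $k\ge0$. The second is admissible because $J\le\frac{s}{1+\lambda s}M(\lambda)$ and $\mu\ge1/2$. ∎

### Proof of Corollary 5.1

By (2), $\operatorname{tr}[M(\lambda)Q]=s/(1+\lambda s)+2\operatorname{tr}[KM(\lambda)^{-1}]$. Liouville's formula for (3) then gives

$$\nu=\log(1+s)-2\log\det\Psi .$$

In case (10), $\nu=(1+2n\mu)\log(1+s)+2n\delta$. In case (11),

$$\nu=(2n\mu-1)\log(1+s)+2n\delta\ge(n-1)\log(1+s).$$

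All the claims follow. ∎

### Proof of Theorem 6.1

Represent an ensemble by its mean and by the $n\times N$ matrix

$$Y=(N-1)^{-1/2}M\,[x_1-\bar x,\dots,x_N-\bar x].$$

Then $YY^T=M$ and $Y\mathbf 1=0$. Conversely, a mean and a matrix $Y$ of rank $n$ with $Y\mathbf 1=0$ determine an ensemble. By (5), conditions (D1)–(D2) hold exactly when the mean follows the Kalman update and

$$Y^+=Y+a\xi^T,\qquad \xi\perp\mathbf 1,\qquad Y^+(Y^+)^T=M+aa^T.\tag{19}$$

In particular, $\xi\neq0$.

The subspaces $\{a_i\xi^T:\xi\in\mathbb R^N\}$ meet pairwise only in $0$. The swapping argument of Lemma A.1 therefore applies, with Definition 6.1 in place of (A3). It shows that the joint law of $\xi_1,\dots,\xi_m$ does not depend on the order. Processing $S$ first, we see that $Y_S=Y+\sum_{i\in S}a_i\xi_i^T$ satisfies $Y_SY_S^T=M_S$ almost surely. For $i\ne j$,

$$0=M_{ij}-M_i-M_j+M=(\xi_i^T\xi_j)(a_ia_j^T+a_ja_i^T).$$

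So the $\xi_i$ are nonzero orthogonal vectors in $\mathbf 1^\perp$, and $m\le N-1$.

For the converse, take an orthogonal basis $\xi_1,\dots,\xi_{N-1}$ of $\mathbf 1^\perp$ with $|\xi_i|^2=1/2$, and put $Y=\frac12\sum_ia_i\xi_i^T$. Then

$$Y_SY_S^T=\tfrac18\sum_ia_ia_i^T+\sum_{i\in S}a_ia_i^T.$$

The matrices $Y_S$ are distinct. Let $h_i$ send $Y_S$ to $Y_{S\cup\{i\}}$ when $i\notin S$, and use the Exact Flow in all other cases. This rule satisfies (19) and is order-independent at every stage. ∎

### Proof of Theorem 6.2

*Lower bound.* Any update (19) has two properties. First, $Y\xi$ is a multiple of $a$, by Lemma A.2. Second, $s\xi=(Y^+-Y)^TPa$ is the difference of vectors of lengths $\sqrt{s+s^2}$ and $\sqrt s$. Hence

$$|\xi|^2\ge\frac{(\sqrt{1+s}-1)^2}{s}=\frac{\sqrt{1+s}-1}{\sqrt{1+s}+1}.\tag{20}$$

Let $\xi_i$ be the vector used for $h_i$ at the initial ensemble, and put $Y_i=Y+a_i\xi_i^T$. Fix $i\neq j$. Let $\xi_j+d_j$ be the vector used for $h_j$ after $h_i$, and define $d_i$ symmetrically. The two final matrices differ by $D=a_jd_j^T-a_id_i^T$, and $\Delta_{ij}^2=\operatorname{tr}(D^TP_{ij}D)$.

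Put $A=[a_i\ a_j]$, $G=A^TPA$ and $\tau=\sigma/(1+\sigma)$. By (16), $\tau I\le A^TP_{ij}A\le I$. Therefore

$$\tau(|d_i|^2+|d_j|^2)\le\Delta_{ij}^2\le|d_i|^2+|d_j|^2.\tag{21}$$

The vector $b=PAG^{-1}e_1$ satisfies $b^Ta_i=1$, $b^Ta_j=0$ and $b^TMb\le1/\sigma$. Hence $|Y_i^Tb|^2=b^TMb+1\le1/\tau$. The first property above gives $b^TY\xi_j=0$ and $b^TY_i(\xi_j+d_j)=0$. It follows that

$$b^TY_id_j=-b^TY_i\xi_j=-\xi_i^T\xi_j .$$

By the Cauchy–Schwarz inequality, $|d_j|^2\ge\tau(\xi_i^T\xi_j)^2$, and the same holds for $d_i$. Set $u_i=\xi_i/|\xi_i|$. Since $s_i\ge\sigma$, (20) and (21) give

$$\Delta_{ij}^2\ge2\gamma^2(u_i^Tu_j)^2 .$$

We finish with Welch's argument [20]. The Gram matrix of the $u_i$ has trace $m$ and rank at most $N-1$, so the sum of its squared entries is at least $m^2/(N-1)$. Removing the diagonal and dividing by $m(m-1)$ gives (12).

*Upper bound.* Let $U$ be the $r$-dimensional space orthogonal to $\mathbf 1$ and to the rows of $Y$. Choose pairwise non-parallel unit vectors $\xi_i\in U$, and put $\varepsilon_{ij}=\xi_i^T\xi_j$. At the initial ensemble, use $\xi_i$ for $h_i$. After $h_i$, use

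$$(\xi_j-\varepsilon_{ij}\xi_i)\big/\sqrt{1-\varepsilon_{ij}^2}$$

for $h_j$, $j\ne i$. Each of these is a unit vector orthogonal to $\mathbf 1$ and to the rows of the current matrix, so (19) holds. The ensembles concerned have distinct covariances, so these prescriptions do not conflict. Use the Exact Flow in all other cases.

By (21),

$$\Delta_{ij}^2\le4\Big(1-\sqrt{1-\varepsilon_{ij}^2}\Big)\le2(\varepsilon_{ij}^2+\varepsilon_{ij}^4).$$

Independent uniform unit vectors in $U$ are almost surely pairwise non-parallel. For them, $E\varepsilon_{ij}^2=1/r$ and $E\varepsilon_{ij}^4=3/[r(r+2)]$. Some fixed choice of the $\xi_i$ therefore satisfies (13). ∎
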